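# The Price of a Fixed Budget in Multi-task Representation Learning for Linear and Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Pure exploration, Fixed budget, Linear bandits, Bilinear bandits

## Summary

Suppose that $M$ bandit tasks in dimension $d$ share an unknown representation of known dimension $k$, and that a learner must name the best arm of each task. With fixed confidence, the optimal rate on each instance is given by a characteristic time. We ask how much of that rate survives when the number of pulls is fixed in advance. A known representation loses only logarithmic factors. We show that an unknown one loses a power of the dimension in the worst case.

Throughout, the noise is Gaussian, arm sets are finite, means are bounded, and pulls may be divided freely among tasks. Rates are asymptotic error exponents. The lower bounds assume $k\ge2$ and $M,d\ge4k$.

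## Contribution(s)

1. In the linear setting, the worst-case loss is $\widetilde\Theta(\sqrt{Md})$. For diverse tasks, meaning leverage at most $4k$, it is $\widetilde\Theta(\sqrt{kd})$.
   **Context:** The loss is logarithmic in unstructured bandits (Carpentier & Locatelli, 2016) and in linear bandits (Katz-Samuels et al., 2020).
2. One algorithm attains both bounds on every arm set. Its guarantee is stated in terms of the optimal complexity of the instance at hand.
   **Context:** Du et al. (2023) and Mukherjee et al. (2025) assume task diversity and a lower bound on a design eigenvalue. Our algorithm needs neither, but we do not claim that it is computationally efficient.
3. In the bilinear setting, the worst-case loss is $\Omega((Md^2)^{2/3})$ when the task matrices may have rank two. This is tight up to logarithms when $k$ is fixed, $M\ge d$, and the task matrices are unrestricted.
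   **Context:** Mukherjee et al. (2025) left fixed-budget lower bounds for this setting open.

## Abstract

We compare the fixed-budget error exponent with the instance-optimal fixed-confidence rate for best-arm identification in $M$ Gaussian bandit tasks that share an unknown $k$-dimensional representation of $d$-dimensional arms. We call the ratio the price of a fixed budget. Let $k\ge2$ and $M,d\ge4k$, and let the learner choose which task to sample. For linear tasks, the worst-case price is $\sqrt{Md}$, and it is $\sqrt{kd}$ when the tasks are diverse. For bilinear tasks with fixed $k$, $M\ge d$ and unrestricted task matrices, it is $(Md^2)^{2/3}$. Upper and lower bounds match up to logarithms of $M$, $d$ and the inverse gap. It follows that no instance-wise lower bound for these problems can be attained by a single fixed-budget algorithm, even up to polylogarithmic factors.

## 1 Introduction

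Multi-task representation learning (MTRL) uses a low-dimensional feature map shared by several tasks to reduce the number of samples they need. For pure exploration, Du et al. (2023) studied linear tasks and Mukherjee et al. (2023) studied bilinear tasks, both with fixed confidence. Mukherjee et al. (2025) introduced the fixed-budget problem. Their motivation was that a strategy that is optimal with fixed confidence may be out of reach with a fixed budget. We determine how far out of reach it is.

With fixed confidence $\delta$, each instance has a characteristic time $H_*$. As $\delta\to0$, about $H_*\log(1/\delta)$ pulls are necessary and sufficient in expectation (Garivier & Kaufmann, 2016; Degenne et al., 2019). The corresponding target for a budget $n$ is an error probability of $\exp(-n/H_*)$. We call the factor lost in this exponent the *price*. It is the difficulty ratio of Degenne (2023).

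For unstructured best-arm identification, the worst-case price is logarithmic in the number of arms (Carpentier & Locatelli, 2016; Degenne, 2023; Goldberger, 2026). In linear bandits only logarithms are lost (Katz-Samuels et al., 2020). The gap-based bounds of Mukherjee et al. (2025) for linear MTRL likewise carry factors $\log_2k$ and $\log_2d$. Degenne (2023) found a price linear in the number of arms, but for testing whether all means exceed a threshold. Balagopalan et al. (2026) asked whether structure can make the loss polynomial for best-arm identification. They showed that it cannot when the benchmark is a high-probability stopping time. This leaves two questions about $H_*$:

> **1)** In linear MTRL, how close can a fixed-budget algorithm come to $\exp(-n/H_*)$ on all instances at once?
>
> **2)** Does the second feature extractor of bilinear MTRL change the answer?

Our answers are below, for $k\ge2$ and $M,d\ge4k$. The worst case is over arm sets and over instances whose gaps are at least $(Md)^{-C}$, for a large enough constant $C$. The leverage $\mu$ is defined in Section 2.1 and is of order $k$ for diverse tasks.

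| Setting | Worst-case price | Further conditions |
|---|---|---|
| Linear, known representation | polylogarithmic | |
| Linear, leverage at most $\mu$ | $\widetilde\Theta(\sqrt{\mu d})$ | $4k\le\mu\le\min\{M,d\}$ |
| Linear, arbitrary tasks | $\widetilde\Theta(\sqrt{Md})$ | |
| Bilinear, arbitrary tasks | $\widetilde\Theta((Md^2)^{2/3})$ | $k$ fixed, $M\ge d$, unrestricted task matrices |

The price is polynomial because a representation can be cheap to verify and expensive to find. A fixed-confidence learner pays for the search in a lower-order term. A fixed-budget learner needs the search to succeed with overwhelming probability.

To see where the square root comes from, suppose that one comparison has a small gap $\Delta$. Suppose also that one latent direction is visible, with size $s$, in only one of $D$ task–arm pairs.

- Measuring the comparison directly gives exponent $\Delta^2$.
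- Searching for the special pair gives exponent $s^2/D$.
- Knowing the pair gives exponent $s\Delta$. A vanishing minor expresses the error in the comparison as a product of two measurement errors divided by $s$.

At $s=\sqrt D\Delta$, the third exponent is $\sqrt D$ times the other two. Most of our work goes into showing that no instance, on any arm set, is worse up to logarithms.

## 2 The Price in Fixed Budget Linear MTRL

We first define the price and prove the lower bound. We then give an algorithm that matches it. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Preliminaries

The arm set $\mathcal X$ is finite, has at least two elements, and spans $\mathbb R^d$. Task $m\in[M]$ has parameter $\theta_m=Bw_m$ with $B\in\mathbb R^{d\times k}$. Equivalently, $\Theta=[\theta_1,\dots,\theta_M]$ belongs to the set $\mathcal V$ of matrices of rank at most $k$. The learner knows $\mathcal X$ and $k\le\min\{M,d\}$.

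A *cell* is a pair $(m,x)$, and its mean is $\Theta(m,x)=x^\top\theta_m$. As in Du et al. (2023), each pull may select any cell. It returns the mean plus independent $\mathcal N(0,1)$ noise. A *design* is a distribution $p$ on cells. We write
$$\|Z\|_p^2=\sum_{m,x}p(m,x)Z(m,x)^2,\qquad \|Z\|_\infty=\max_{m,x}|Z(m,x)|.$$
We use the same notation for $h\in\mathbb R^d$, viewed as the function $x\mapsto x^\top h$ on arms, and for $v\in\mathbb R^M$, viewed as a function on tasks. Unmarked norms are Euclidean or spectral. For a distribution $\xi$ on arms, $V(\xi)=\sum_x\xi(x)xx^\top$.

An *instance* is a $\Theta\in\mathcal V$ with $\|\Theta\|_\infty\le1$ and a unique best arm $x_m^*$ in each task. Its smallest gap is $\Delta$. Let $\mathrm{Alt}(\Theta)$ contain those $\Lambda\in\mathcal V$ under which some $x_m^*$ is not the unique best arm. Define
$$\gamma=\max_p\inf_{\Lambda\in\mathrm{Alt}(\Theta)}\|\Lambda-\Theta\|_p,\qquad H_*=\frac2{\gamma^2}.$$
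This is the usual characteristic time. Counting ties does not change the infimum, since a small perturbation of the factors breaks a tie either way.

There are $\delta$-correct algorithms that use at most $(1+o(1))H_*\log(1/\delta)$ pulls in expectation on every instance (Degenne et al., 2019). No algorithm that is $\delta$-correct on all of $\mathcal V$ does better (Garivier & Kaufmann, 2016). These facts explain the benchmark but are not used in our proofs.

A fixed-budget algorithm makes at most $n$ pulls in total and errs if any of its $M$ answers is wrong. It is *consistent* on an instance if its error probability tends to zero there. Set
$$E(\Theta)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_\Theta(\text{error}),\qquad \mathrm{Price}(\Theta)=\frac1{H_*(\Theta)E(\Theta)}.$$

Two more quantities describe an instance. The *strength* of its weakest latent direction is
$$s=\min\{\|h\|_\infty\|v\|_\infty:\operatorname{rank}(\Theta-hv^\top)<k\}.$$
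Its *leverage* $\mu(\Theta)\le M$ is the least number such that
$$\|v\|_\infty^2\le\mu(\Theta)\|v\|^2/M\quad\text{for all $v$ in the row space of }\Theta.$$
The diversity assumption of Mukherjee et al. (2025) is that $\|w_m\|\le1$ and $\frac1M\sum_mw_mw_m^\top\succeq\frac{c_0}kI$. It implies $\mu(\Theta)\le k/c_0$.

All these quantities are invariant under a linear change of coordinates. By the theorem of Kiefer & Wolfowitz (1960), we may therefore assume that $\|x\|\le1$ on $\mathcal X$ and that $V(\xi_0)=I/d$ for some distribution $\xi_0$. Let $u$ be the design that draws a uniform task and an independent arm from $\xi_0$.

### 2.2 Lower Bound for Linear MTRL

**Theorem 1 (Lower Bound).** *Let $k\ge2$, $d\ge4k$, $4k\le\mu\le M$ and $K\ge1$, and let $\mathcal X$ be the standard basis. There is a finite family of instances, each with leverage at most $\mu$ and gap at least $(MdK)^{-C}$, with the following property. For every algorithm that is consistent on the family, some member satisfies $cK\le s^2H_*\le CK$ and*
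$$\mathrm{Price}(\Theta)\ge c\min\{K,\ \mu d/K\}.$$
*In particular, $K=\sqrt{\mu d}$ gives a price of at least $c\sqrt{\mu d}$.*

**Discussion 1.** The bound holds even if the algorithm knows the family. An inconsistent algorithm has infinite price. There are two further consequences.

First, no instance-wise notion of fixed-budget hardness is attainable. Fix $\Theta$ and let $p^*$ attain $\gamma$. Consider the algorithm that samples from $p=(p^*+u)/2$ and answers according to the point of $\mathcal V$ nearest to the empirical means in $\|\cdot\|_p$. It is consistent everywhere. At $\Theta$ it errs only if the empirical means are at distance at least $\gamma/\sqrt8$ from the truth, so $E(\Theta)\ge1/(8H_*)$. Hence any function $H$ with $E\le1/H$ for all consistent algorithms satisfies $H\le8H_*$. By Theorem 1, every algorithm misses such a bound by a factor $c\sqrt{\mu d}$ somewhere.

Second, expected and high-probability stopping times differ polynomially. All members of our family but one have the same answer and the same $H_*$ up to constants. Suppose that a $\delta$-correct algorithm stops on those members within $A\log(1/\delta)+O(1)$ pulls with probability $1-\delta$. Truncating it, with the remaining member's answer as the default, gives a consistent algorithm with $E\ge1/A$ on them. So $A\ge c\sqrt{\mu d}\,H_*$. This is why Theorem 1 is compatible with Balagopalan et al. (2026).

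**Proof (Overview):** We use up $k-1$ latent directions with a fixed background and hide the last one in one of about $\mu d$ locations. Once the location is known, a constant number of cells certify the closest comparison. The proof is in Appendix A.2.

### 2.3 Proposed Algorithm FB-AOD

Our algorithm, **F**ixed **B**udget **A**nchored **O**ptimistic **D**esign, runs copies of a search procedure at accuracies $\varepsilon=2^{-1},2^{-2},\dots$. Appendix A.1 divides the budget among the copies. Here we describe one copy.

To *query* a design $p$ is to pull cells in proportion to $p$ and record fresh empirical means $\hat r$. The *confidence set* $\mathcal C$ consists of all $\Lambda\in\mathcal V$ with $\|\Lambda-\hat r\|_p\le\varepsilon/2$ for every query so far. An arm is *active* in task $m$ if it is optimal there for some $\Lambda\in\mathcal C$. The copy halts when every task has exactly one active arm.

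#### 2.3.1 Stage 1: Choosing anchors

The copy queries $u$ and picks any $\widehat\Theta\in\mathcal C$. It applies a regularized G-optimal design (Lemma A.2) to the column space of $\widehat\Theta$, which gives a distribution $\xi$ on *anchor arms*. The same construction on the row space gives a distribution $\pi^{\rm A}$ on *anchor tasks*. The uniform distribution $\pi^{\rm U}$ on tasks is kept as a second candidate.

Fix $\pi\in\{\pi^{\rm A},\pi^{\rm U}\}$. Let $L$ have rows $\sqrt{\xi(x)}\,x^\top$, and let $R=\operatorname{diag}(\sqrt\pi)$. The *core* of $\Lambda\in\mathcal V$ is $\Gamma_\Lambda=L\Lambda R$, and $\sigma_\Lambda$ is its $k$-th singular value. If $\sigma_\Lambda>0$, a rank factorization of $\Lambda$ gives the skeleton identity (Goreinov et al., 1997)
$$\Lambda=\Lambda R\,\Gamma_\Lambda^+L\Lambda.\tag{1}$$
Shah et al. (2020) and Stojanovic et al. (2024) use this identity for entrywise estimation in reinforcement learning.

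#### 2.3.2 Stage 2: Optimistic design and elimination

An *active comparison* is a pair $(m,y)$, where $y$ is the difference of two arms active in task $m$. An *allocation* $\rho=(\rho_0,\rho_1)$ consists of a distribution on tasks and a distribution on arms. Put
$$a=\frac{\varepsilon}{\sqrt{\rho_0(m)}},\quad b=\varepsilon\|y\|_{V(\rho_1)^{-1}},\quad \alpha_\Lambda=\Gamma_\Lambda^+L\Lambda e_m,\quad \beta_\Lambda^\top=y^\top\Lambda R\Gamma_\Lambda^+.$$
The *width* of the comparison is
$$W_\Lambda(\rho)=\|\beta_\Lambda\|a+\|\alpha_\Lambda\|b+ab/\sigma_\Lambda.\tag{2}$$
The three terms account for uncertainty about the task, uncertainty about the representation, and their product.

Write $V_m(p)=\sum_xp(m,x)xx^\top$. All minimizations below are up to a factor of two, over choices for which the inverses exist.

**Algorithm 1** (One copy of FB-AOD for linear bandits)

1. Query $u$ and compute $\xi$ and $\pi^{\rm A}$. Query $\pi^{\rm A}\otimes\xi$ and $\pi^{\rm U}\otimes\xi$.
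2. Until the copy halts, freeze the active comparisons and run the following phase.
   - **(a)** Query a design $p$ that minimizes the largest $\|y\|_{V_m(p)^{-1}}$.
   - **(b)** For each $\pi$ such that $\sigma_\Lambda>0$ throughout $\mathcal C$, do the following twice. Choose $\Lambda\in\mathcal C$ and $\rho$ to minimize the largest width, and query $\rho_0\otimes\xi$, $\pi\otimes\rho_1$ and $\rho_0\otimes\rho_1$. Afterwards, make the same three queries for the average of the two allocations.

Step (a) is the transductive design of Fiez et al. (2019) and ignores the shared structure. Step (b) chooses its design optimistically, an idea used for pure exploration by Degenne et al. (2019). The point here is that two optimistic choices per phase suffice.

### 2.4 Probability of Error

Let $\ell=\log(4Md/\Delta)$.

**Theorem 2.** *For every arm set and every instance, FB-AOD satisfies $E(\Theta)\ge c/(\ell^4H)$, where $\mu=\mu(\Theta)$ and*
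$$H=\min\Big\{H_*(1+s^2H_*),\quad kH_*+\frac{Md}{s^2},\quad \mu H_*+\frac{\mu d}{s^2}\Big\}.$$
*Consequently,*
$$\mathrm{Price}(\Theta)\le C\ell^4\min\{\sqrt{Md},\ \mu+\sqrt{\mu d}\}.$$
*The algorithm does not know $H_*$, $s$, $\mu$ or $\Delta$.*

**Discussion 2.** With $K=s^2H_*$, we have
$$H/H_*=\min\{1+K,\ k+Md/K,\ \mu+\mu d/K\}.$$
Up to $\ell^4$ and the additive terms, this is the curve of Theorem 1. The price rises while the weakest direction becomes more useful, and falls once that direction becomes easy to find.

Mukherjee et al. (2025) also assume that $B^\top V(\xi)B\succeq\omega I$ for a design $\xi$. Any rank-reducing $hv^\top$ has $h=Bz$ and $v_m=w_m^\top z'$ with $z^\top z'=1$, so their two assumptions give $s^2\ge\omega c_0/k$. Then
$$H\le \frac k{c_0}H_*+\frac{k^2d}{c_0^2\omega},$$
and the added term does not involve the gaps.

**Proof (Overview):** The full proof is in Appendix A.3.

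**Step 1 (A weak representation can be ignored).** We perturb both factors of the weakest rank-one component. This imitates an arbitrary change to one task without leaving $\mathcal V$, and shows that step (a) loses only a factor $1+K$.

**Step 2 (A strong representation can be found).** If $s$ exceeds the error of the first query, the anchors are valid. The width (2) then bounds the error of every comparison.

**Step 3 (Two designs suffice).** The marginals of the optimal fixed-confidence design have small width. The first optimistic choice makes the product term of (2) small. That is the accuracy the second choice needs in order to control the other two terms.

## 3 The Price in Fixed Budget Bilinear MTRL

### 3.1 Preliminaries

An arm is now a pair $(x,z)\in\mathcal X_1\times\mathcal X_2$, where both sets are finite and span $\mathbb R^d$. Its mean in task $m$ is $x^\top\Theta_mz$. The model $\mathcal V$ consists of all families
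$$\Theta_m=B_1S_mB_2^\top,\qquad B_1,B_2\in\mathbb R^{d\times k},\qquad\operatorname{rank}S_m\le r.$$
The task matrices $S_m$ are *unrestricted* if $r=k$. Instances, $H_*$ and the price are defined as before. Leverage refers to the span of the vectors $(x^\top\Theta_mz)_{m\in[M]}$. We normalize each arm set as in Section 2.1, let $u$ be the resulting product design, and put $D=Md^2$.

The *unfolding* $U_i(\Theta)$ is the table of means whose rows are indexed by $\mathcal X_i$. Its columns are indexed by a task and an arm of the other side. It has rank at most $k$. Let $s_i(\Theta)$ be the largest value of the $k$-th singular value over its $k\times k$ submatrices. In this section, $s=\min\{s_1,s_2\}$.

### 3.2 Lower Bound for Bilinear MTRL

**Theorem 3 (Lower Bound).** *Let $2\le r\le k$, $d\ge4k$ and $4k\le\mu\le M$, and let both arm sets be the standard basis. There is a finite family of instances, each with leverage at most $\mu$ and gap at least $(Md)^{-C}$, such that every algorithm has*
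$$\mathrm{Price}(\Theta)\ge c(\mu d^2)^{2/3}$$
*on some member.*

The closest comparison is now controlled by a product of three errors: one from the task and one from each extractor. Appendix A.2 proves Theorems 1 and 3 together.

### 3.3 Proposed Algorithm: Extension of FB-AOD

We take $r=k$. Confidence sets, halting and the division of the budget are unchanged.

#### 3.3.1 Stage 1: Deciding which extractors to learn

Query $u$ and pick $\widehat\Theta\in\mathcal C$. Put $\eta=\sqrt D\varepsilon$ and $Q=C_0k^3$, where $C_0$ is a large universal constant. Call side $i$ *strong* if $s_i(\widehat\Theta)\ge Q\eta$, and *weak* otherwise.

On a strong side, choose a $k\times k$ submatrix $\widehat\Gamma_i$ of $U_i(\widehat\Theta)$ with the largest absolute determinant. Let its rows be $I_i$ and its columns $J_i$. Let $A_i\in\mathbb R^{k\times d}$ have the arms of $I_i$ as rows. For $\Lambda\in\mathcal C$, define $B_i(\Lambda)$ by
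$$x^\top B_i(\Lambda)=U_i(\Lambda)_{x,J_i}\big(U_i(\Lambda)_{I_i,J_i}\big)^{-1}.$$
On a weak side, fix $A_i=B_i=I_d$.

With $S_m(\Lambda)=A_1\Lambda_mA_2^\top$, every $\Lambda\in\mathcal C$ satisfies $\Lambda_m=B_1S_mB_2^\top$. The *coordinates* $v(\Lambda)$ consist of all the $S_m$ and the $B_i$ of the strong sides. A comparison of two arms in task $m$ is a polynomial of degree at most three in these coordinates:
$$F(v)=\langle Y,B_1S_mB_2^\top\rangle,\qquad Y=xz^\top-x'z'^\top.$$

#### 3.3.2 Stage 2: Triple optimistic design

An allocation is now a triple $\rho=(\rho_0,\rho_1,\rho_2)$. Let $N_i=I_k$ on a strong side and $N_i=V(\rho_i)^{1/2}$ on a weak side. For an increment $w=(\dot S,\dot B)$ of the coordinates, define
$$|w|_\rho^2=\sum_m\rho_0(m)\|N_1\dot S_mN_2\|_F^2+\sum_{i\text{ strong}}\|V(\rho_i)^{1/2}\dot B_i\widehat\Gamma_i\|_F^2.$$
With $\kappa=12k^{3/2}\varepsilon$, the width of a comparison is
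$$W_\Lambda(\rho)=\sup_{|w|_\rho\le\kappa}|F(v(\Lambda)+w)-F(v(\Lambda))|.$$

Each phase freezes the active comparisons and repeats the following three times. Choose $\Lambda\in\mathcal C$ and $\rho$ to minimize the largest width up to a factor of two. Then query:

- the product design that draws the task from $\rho_0$, each weak side from $\rho_i$, and each strong side uniformly from $I_i$;
- for each strong side, the designs $\rho_i\otimes\mathrm{Unif}(J_i)$ and $\mathrm{Unif}(I_i)\otimes\mathrm{Unif}(J_i)$ on its unfolding.

### 3.4 Probability of Error

**Theorem 4.** *Let $r=k$ and $M\ge d$. For all arm sets and every instance, FB-AOD satisfies*
$$E(\Theta)\ge\frac1{(2k)^C\,\ell^4\,\min\{H_*+Md^2/s^2,\ (Md^2)^{2/3}H_*\}}.$$

**Discussion 3.** For fixed $k$, this matches Theorem 3 at $\mu=M$ up to logarithms. The second extractor therefore raises the power from $1/2$ to $2/3$. We have no matching upper bound for $r<k$ or for small leverage.

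**Proof (Overview):** Three optimistic designs control the cubic, quadratic and linear parts of $F$ in turn. Ignoring a weak extractor costs a factor of at most about $D^{1/3}$, and there are at most two of them. The proof is in Appendix A.4.

## 4 Conclusions and Future Directions

Learning a shared representation makes a fixed budget polynomially more expensive than fixed confidence in the worst case. We found the exact power for linear tasks. We also found it for bilinear tasks with fixed $k$, $M\ge d$ and unrestricted task matrices. The remaining bilinear cases are open. Our algorithms optimize over nonconvex sets, and our finite-budget bound has a prefactor exponential in the number of cells. Efficient algorithms with useful guarantees at moderate budgets are a natural next goal.

## A Appendix

### A.1 From Queries to a Fixed Budget

Running several accuracies and accepting the first certified answer follows Balagopalan et al. (2026). Our schedule avoids a factor $\log n$ in the exponent.

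Let $n_{\rm c}$ be the number of cells. Copy $j\ge1$ uses $\varepsilon=2^{-j}$. Its $t$-th query pulls each cell $e$ exactly $\lceil n_{j,t}\,p(e)\rceil$ times, where $n_{j,t}=n/(8j^2t^2)$. Queries are served in increasing order of $4^jj^2t^2$, and a copy with an empty confidence set is dropped.

FB-AOD returns the answer of the first copy that halts. It answers arbitrarily if it first reaches a query with $n_{j,t}<n_{\rm c}$. The number of pulls is at most $\sum_{j,t}2n_{j,t}<n$. Rounding empirical means to a grid of mesh $\varepsilon/4$ makes all choices measurable and affects only constants.

**Lemma A.1.** *Let $\varepsilon_0\le1$. Suppose that every copy with $\varepsilon\le\varepsilon_0$ halts within $T$ queries as long as $\Theta$ stays in its confidence set. Then*
$$E(\Theta)\ge \frac{c\,\varepsilon_0^2}{T^2\log^2(2/\varepsilon_0)}.$$

*Proof.* Given the past, $n_{j,t}\|\hat r-\Theta\|_p^2$ is bounded by a chi-square variable with at most $n_{\rm c}$ degrees of freedom. So query $(j,t)$ excludes $\Theta$ with probability at most $2^{n_{\rm c}/2}\exp(-cn/(4^jj^2t^2))$.

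Let $j_0$ be the first index with $2^{-j_0}\le\varepsilon_0$. Finitely many queries have $4^jj^2t^2\le4^{j_0}j_0^2T^2$, and for large $n$ all of them have $n_{j,t}\ge n_{\rm c}$. If none of them excludes $\Theta$, some copy halts on one of them, and its answer is correct. A union bound finishes the proof. ∎

Both upper bounds use the following two facts.

**Halving.** Assume $\Theta\in\mathcal C$. Let $g\le2$ be the largest true gap of an active arm at the start of a phase. Call the phase *successful* if, at its end, every $\Lambda\in\mathcal C$ agrees with $\Theta$ within $g/2$ on all frozen comparisons. Arms with gap above $g/2$ then lose to $x_m^*$ under every $\Lambda\in\mathcal C$, so $g$ halves. If all phases succeed, the copy halts after $O(\ell)$ queries.

**Certificate.** Let $p^*$ attain $\gamma$, and put $\bar p=(p^*+u)/2$. Since $\|\cdot\|_{p^*}\le\sqrt2\|\cdot\|_{\bar p}$,
$$\Lambda\in\mathcal V\ \text{ and }\ \|\Lambda-\Theta\|_{\bar p}\le\gamma/2\quad\Longrightarrow\quad\Lambda\notin\mathrm{Alt}(\Theta).\tag{3}$$
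We write $p_0$ for the task marginal of $\bar p$, and $p_1,p_2$ for its arm marginals. Then $p_0>0$ and $V(p_i)\succeq I/(2d)$.

With $D=Md$ in the linear case and $D=Md^2$ in the bilinear case, $\|Z\|_\infty\le\sqrt D\|Z\|_u$. Together with $0\in\mathrm{Alt}(\Theta)$, this gives
$$2\le H_*\le8D/\Delta^2.\tag{4}$$

### A.2 Lower Bounds: Proofs of Theorems 1 and 3

Let $q=1$ in the linear case and $q=2$ in the bilinear case, so that arms are elements of $[d]^q$. Fix $K\ge1$. Let $\tau=(MdK)^{-C}$ for a large constant $C$, and let $\Delta=\tau^{q+1}$. In this subsection, $O(\cdot)$ hides fixed polynomials in $M,d,K$ that do not depend on $\tau$.

**Step 1 (The environments).** Choose disjoint groups $T_3,\dots,T_{k+1},G_1,\dots,G_J\subset\{2,\dots,M\}$, each of size $\lceil M/\mu\rceil$. There is room for at least $\mu/2-3/2$ groups, so we can take $J\ge\mu/8$.

Let $w_1=\tau$ and $w_m=1$ for $m>1$. Let $f(1)=\tau$, $f(2)=2\tau$, and $f=1$ elsewhere. The background is
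$$\bar\Theta(m,x)=-w_m\prod_{i=1}^qf(x_i)+\frac12\sum_{l=4}^{k+1}\mathbf 1\{m\in T_l,\ x=(l,\dots,l)\}.$$
Let $x^\circ=2$ if $q=1$, and $x^\circ=(2,1)$ if $q=2$. For $j\in[J]$ and $a\in\{k+2,\dots,d\}^q$, define
$$\Theta^{j,a}=\bar\Theta+K\Delta\,\mathbf 1\{m\in G_j,\ x=a\},$$
$$\Theta^0=\bar\Theta+\big(4\Delta\,\mathbf 1\{m\in G_1\}+2\Delta\,\mathbf 1\{m=1\}\big)\mathbf 1\{x=x^\circ\}.$$
Each of these is a sum of $k$ product functions, of which at most two are nonzero in any task. So each belongs to $\mathcal V$. All means lie in $[-1,1]$.

Under $\Theta^{j,a}$, arm $(1,\dots,1)$ is best in every task. Call the cells $\{1\}\times\{1,2\}^q$ *critical*. Suboptimal critical cells have gap at least $\Delta$, and all other suboptimal cells have gap at least $\tau^q/2$. Under $\Theta^0$, the best arm of task 1 is $x^\circ$, and the smallest gap is again $\Delta$.

To bound the leverage, take a vector $v$ in the span that defines it. Then $v$ is constant on each group, and on ungrouped tasks $m>1$ it equals $v_{T_3}$. Its first coordinate is $\tau v_{T_3}$ under $\Theta^{j,a}$, and $\frac12v_{G_1}-(\frac12-\tau)v_{T_3}$ under $\Theta^0$. So $\|v\|_\infty$ is attained on a whole group, and the leverage is at most $\mu$.

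**Step 2 (The fixed-budget exponent is small).** We use the standard change of measure, as in Komiyama et al. (2022) and Degenne (2023). We may assume that the algorithm uses all $n$ pulls. We may also assume that it is consistent on $\Theta^0$, since otherwise its price there is infinite.

Let $p^{(n)}$ be its expected allocation under $\Theta^0$, and let $\mathcal E$ be the event that it returns the answer of $\Theta^0$. The divergence decomposition (Lattimore & Szepesvári, 2020, Lemma 15.1) and data processing give
$$\frac n2\|\Theta^0-\Theta^{j,a}\|_{p^{(n)}}^2\ge\mathbb P_{\Theta^0}(\mathcal E)\log\frac1{\mathbb P_{\Theta^{j,a}}(\mathcal E)}-\log2.$$
There are at least $\mu d^q/32$ disjoint sets $G_j\times\{a\}$. One of them has $p^{(n)}$-mass at most $32/(\mu d^q)$ for infinitely many $n$. Since $\mathbb P_{\Theta^0}(\mathcal E)\to1$, the corresponding instance satisfies
$$E(\Theta^{j,a})\le16\Delta^2\Big(1+\frac{K^2}{\mu d^q}\Big).\tag{5}$$

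**Step 3 (Verification is cheap).** Fix $\Theta=\Theta^{j,a}$, and choose tasks $m_l\in T_l$ and $m_*\in G_j$. Call the cells
$$\{1,m_3,m_*\}\times\prod_i\{1,2,3,a_i\}$$
*special*. There are at most 48 of them. Let $p$ be the equal mixture of the uniform design on special cells and the uniform design on all cells. Put $\zeta=K^{q/(q+1)}\Delta/10$.

Take $\Lambda=\Theta+Z\in\mathcal V$ with $\|Z\|_p\le\zeta/10$. Then $|Z|\le\zeta$ on special cells, and $\|Z\|_\infty=O(\Delta)$. We show that $\Lambda\notin\mathrm{Alt}(\Theta)$.

Fix a side $i$ and write $\Lambda_x$ for row $x$ of its unfolding. Consider the columns $c_l=(m_l,l)$ and $c_*=(m_*,a_{3-i})$. When $q=1$, the unfolding is the matrix itself, and these columns are simply $m_l$ and $m_*$. Evaluate the $k$ row vectors
$$\Lambda_3,\qquad\Lambda_l-\Lambda_3\quad(4\le l\le k+1),\qquad\frac{\Lambda_{a_i}-\Lambda_3}{K\Delta}$$
on the $k$ column combinations $c_3$, $c_l-c_3$ and $c_*-c_3$.

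Up to $O(\Delta)$, the first $k-1$ rows of the resulting matrix are diagonal, with entries $-1,\frac12,\dots,\frac12$. Its last row has entries $O(1)$, and its last entry is within $4\zeta/(K\Delta)\le0.4$ of one. So the matrix is invertible, with inverse $O(1)$.

The unfolding has rank at most $k$, so these vectors span its row space. For $x\in\{1,2\}$ we have $\Theta_x=f(x)\Theta_3$. Expanding $\Lambda_x-f(x)\Lambda_3=O(\Delta)$ in this basis gives a scalar $b$ with
$$Z_x-f(x)Z_3=\sum_{l=3}^{k+1}O(\Delta)\Lambda_l+b(\Lambda_{a_i}-\Lambda_3).\tag{6}$$
Evaluating (6) on $c_*-c_3$ gives $0.6K\Delta|b|\le2\zeta+O(\tau\Delta)$. Hence $|b|\le5\zeta/(K\Delta)$.

On the columns of task 1, we have $\Lambda_l=O(\tau)$ and $\Theta_{a_i}=\Theta_3$. There (6) becomes
$$Z_x=b(Z_{a_i}-Z_3)+O(\tau\Delta).$$
Apply this relation once on each side. Only special cells appear, so every critical cell satisfies
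$$|Z|\le\Big(\frac{10\zeta}{K\Delta}\Big)^q\zeta+O(\tau\Delta)=\frac\Delta{10}+O(\tau\Delta)<\frac\Delta2.$$
The gaps of the critical cells therefore stay positive. So do all the others, because $\|Z\|_\infty=O(\tau^{q+1})$. We conclude that
$$\gamma\ge K^{q/(q+1)}\Delta/100.\tag{7}$$

**Step 4 (Conclusion).** By (5) and (7),
$$\mathrm{Price}(\Theta^{j,a})\ge\frac{cK^{2q/(q+1)}}{1+K^2/(\mu d^q)}.$$
For $q=2$ and $K^2=\mu d^2$, this is Theorem 3. For $q=1$, it is the price bound of Theorem 1.

It remains to check that $s^2H_*$ is of order $K$ when $q=1$. Removing the hidden term lowers the rank, so $s\le K\Delta$. The $k\times k$ matrix of Step 3 is invertible for every $Z$ with $\|Z\|_\infty\le K\Delta/10$, so $s\ge K\Delta/10$. Inequality (8) below, with $m=1$, $y=e_1-e_2$, $h=e_2$ and $g=\Delta$, gives $\gamma^2\le C\Delta(\gamma+s)$. Thus $\gamma^2\le CK\Delta^2$, which matches (7). ∎

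### A.3 Linear Bandit Upper Bound: Proof of Theorem 2

The next lemma is a regularized form of the Kiefer–Wolfowitz argument. Penalizing only the complement of an estimated subspace is an idea of Jun et al. (2019).

**Lemma A.2.** *Let $\mathcal Y$ be a finite spanning subset of a Euclidean unit ball, and let $U$ be a subspace of dimension at most $k$. There is a distribution $\xi$ on $\mathcal Y$ such that, for every vector $h$,*
$$\max_{y\in\mathcal Y}(y^\top h)^2\le2k\|h\|_\xi^2+2\operatorname{dist}(h,U)^2.$$

*Proof.* Let $P$ project onto $U^\perp$, and put $G=kV(\xi)$. Choose $\xi$ to maximize $\log\det(G+P)$. First-order optimality gives
$$k\max_yy^\top(G+P)^{-1}y=\operatorname{tr}\big(G^{1/2}(G+P)^{-1}G^{1/2}\big).$$
The matrix on the right is at most $I$. It exceeds $G^{1/2}(G+I)^{-1}G^{1/2}\preceq G$ by a positive semidefinite matrix of rank at most $k$. Its trace is therefore at most $k+\operatorname{tr}G\le2k$. By Cauchy–Schwarz, $(y^\top h)^2\le2h^\top(G+P)h$. ∎

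Stage 1 obtains $\xi$ from $\mathcal Y=\mathcal X$ and the column space of $\widehat\Theta$. It obtains $\pi^{\rm A}$ from $\mathcal Y=\{e_1,\dots,e_M\}$ and the row space.

Assume that $\Theta$ stays in $\mathcal C$ and that $\varepsilon\le c/\sqrt H$. Any two members of $\mathcal C$ are within $\varepsilon$ of each other under every queried design. We show that every phase succeeds.

**Step 1 (A weak representation can be ignored).** Write $\Theta=\Theta'+h_0v_0^\top$ with $\operatorname{rank}\Theta'<k$, $\|h_0\|_\infty\le1$ and $\|v_0\|_\infty\le s$. Let $y=x_m^*-x$ for an arm $x$ of gap at most $g$. We claim that, for all $h\in\mathbb R^d$,
$$|y^\top h|\le\frac{4g}\gamma\Big(\|he_m^\top\|_{\bar p}+\frac{4s}\gamma\|he_m^\top\|_{p_0\otimes p_1}\Big).\tag{8}$$

By homogeneity, assume that the bracket equals $\gamma/4$. Put $\lambda=\gamma/(4\sqrt{p_0(m)})$. For signs $t_1,t_2$, let
$$\Lambda=\Theta'+(h_0+t_1h/\lambda)(v_0+t_2\lambda e_m)^\top\in\mathcal V.$$
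Then
$$\|\Lambda-\Theta\|_{\bar p}\le\frac{s\|h\|_{p_1}}\lambda+\lambda\sqrt{p_0(m)}+\|he_m^\top\|_{\bar p}=\frac\gamma2.$$
By (3), $y^\top\Lambda e_m\ge0$ for all four sign patterns. Averaging over the two patterns with a given product $t_1t_2$ gives $y^\top\theta_m\pm y^\top h\ge0$. This proves (8).

For $p'=(\bar p+p_0\otimes p_1)/2$, inequality (8) implies
$$\|y\|_{V_m(p')^{-1}}\le Cg(1+s/\gamma)/\gamma.$$
The triangle inequality extends this to all active comparisons. After step (a), their errors are at most $Cg\varepsilon(1+s/\gamma)/\gamma$. So every phase succeeds if the first term attains the minimum defining $H$.

**Step 2 (A strong representation can be found).** Otherwise $H=\nu H_*+Nd/s^2$, where $(\pi,\nu,N)$ is $(\pi^{\rm A},k,M)$ or $(\pi^{\rm U},\mu,\mu)$. Now $\Theta$ has rank $k$, so $k\le\mu\le M$. In both cases,
$$k\le\nu\le N,\qquad\mu\le N,\qquad s\ge16\sqrt{Nd}\,\varepsilon,\qquad\sqrt\nu\,\varepsilon\le c\gamma.\tag{9}$$

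If $\phi^\top\Theta z\ne0$, then subtracting $\Theta z\phi^\top\Theta/(\phi^\top\Theta z)$ from $\Theta$ lowers its rank. This is Wedderburn's rank reduction: $z$ joins the kernel. Hence, for all $\phi$ and $z$,
$$s\,|\phi^\top\Theta z|\le\|\Theta z\|_\infty\|\Theta^\top\phi\|_\infty.\tag{10}$$

The first query gives $\|\widehat\Theta-\Theta\|_F\le\sqrt{Md}\,\varepsilon$. Let $\phi$ be a unit vector orthogonal to the columns of $\widehat\Theta$. Then $\|\Theta^\top\phi\|\le\sqrt{Md}\,\varepsilon$, and so $\|\Theta^\top\phi\|_\infty\le\sqrt{\mu d}\,\varepsilon\le s/2$. By (10), each $h$ in the column space of $\Theta$ is within distance $\|h\|_\infty/2$ of the column space of $\widehat\Theta$.

Similarly, a unit vector $z$ orthogonal to the rows of $\widehat\Theta$ has $\|\Theta z\|_\infty\le\sqrt{Md}\,\varepsilon$. When $N=M$, this gives the same conclusion for row spaces. Lemma A.2, or the definition of $\mu$ in the case of $\pi^{\rm U}$, now yields
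$$\|h\|_\infty\le2\sqrt k\,\|Lh\|,\qquad\|v\|_\infty\le2\sqrt\nu\,\|Rv\|\tag{11}$$
on the column and row spaces of $\Theta$.

In particular, $\Gamma=\Gamma_\Theta$ has rank $k$. Write $\sigma=\sigma_\Theta$, and let $\phi_0,z_0$ be the corresponding unit singular vectors. Applying (10) and (11) to $\phi=L^\top\phi_0$ and $z=Rz_0$ gives $s\sigma\le4\sqrt{k\nu}\,\sigma^2$. Since $k\nu\le Nd$,
$$\sigma\ge\frac s{4\sqrt{k\nu}}\ge4\varepsilon.\tag{12}$$
The query $\pi\otimes\xi$ ensures that $|\sigma_\Lambda-\sigma|\le\varepsilon$ on $\mathcal C$. So step (b) is run for this $\pi$.

**Step 3 (The width bounds the error).** Suppose that $\rho$ has been queried. Let $\Lambda\in\mathcal C$ and $Z=\Lambda-\Theta$. Then
$$\|LZR\|\le\varepsilon,\quad\|LZe_m\|\le a,\quad\|y^\top ZR\|\le b,\quad|y^\top Ze_m|\le ab/\varepsilon.\tag{13}$$
Write $\alpha=\alpha_\Theta$ and $\beta=\beta_\Theta$. Put $\bar y=y-L^\top\beta$ and $\bar e=e_m-R\alpha$. By (1), $\bar y^\top\Theta=0$ and $\Theta\bar e=0$. Applying (1) to $\Lambda$,
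$$|\bar y^\top Z\bar e|=\big|(\bar y^\top ZR)\,\Gamma_\Lambda^+(LZ\bar e)\big|\le\frac{(b+\|\beta\|\varepsilon)(a+\|\alpha\|\varepsilon)}{\sigma_\Lambda}.$$
We also have
$$y^\top Ze_m=\bar y^\top Z\bar e+\beta^\top LZe_m+y^\top ZR\alpha-\beta^\top LZR\alpha.$$
Since $\sigma_\Lambda\ge\max\{\sigma/2,\varepsilon\}$, it follows that
$$|y^\top Ze_m|\le2W_\Theta(\rho)+2\|\alpha\|\|\beta\|\varepsilon.$$
The smaller of $\|\alpha\|\|\beta\|\varepsilon$ and $ab/\varepsilon$ is at most their geometric mean, which is at most $W_\Theta(\rho)/2$. Using the last bound in (13), we obtain
$$|y^\top Ze_m|\le3W_\Theta(\rho).\tag{14}$$

The coefficients of the width are also stable. Since $\beta_\Lambda^\top\Gamma_\Lambda=y^\top\Lambda R$,
$$y^\top\Theta R=\beta_\Lambda^\top\Gamma+\beta_\Lambda^\top LZR-y^\top ZR.$$
Multiplying by $\Gamma^+$ gives the first inequality below, and the second is symmetric:
$$\|\beta\|\le2\|\beta_\Lambda\|+b/\sigma,\qquad\|\alpha\|\le2\|\alpha_\Lambda\|+a/\sigma.\tag{15}$$

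**Step 4 (A good allocation exists).** Take $\rho^*=(p_0,p_1)$, and let $y=x_m^*-x$ with $x$ active. We bound the three terms of (2).

For $h$ in the column space, $\Theta\pm he_m^\top\in\mathcal V$. So (3) and scaling give $|y^\top h|\le2g\sqrt{p_0(m)}\|h\|_\infty/\gamma$. The choice $h=\Theta R\Gamma^+\beta$ has $Lh=\beta$ and $y^\top h=\|\beta\|^2$. By (11),
$$\|\beta\|a\le4g\sqrt k\,\varepsilon/\gamma.$$

For $v$ in the row space and any $h$, we have $\Theta\pm hv^\top\in\mathcal V$. So (3) gives $\|y\|_{V(p_1)^{-1}}|v_m|\le2g\|v\|_\infty/\gamma$. The choice $v^\top=\alpha^\top\Gamma^+L\Theta$ has $Rv=\alpha$ and $v_m=\|\alpha\|^2$. By (11),
$$\|\alpha\|b\le4g\sqrt\nu\,\varepsilon/\gamma.$$

Finally, $\|he_m^\top\|_{\bar p}\le\sqrt{2d\,p_0(m)}\,\|h\|_{p_1}$. Substituting this into (8) and using (12),
$$\frac{ab}\sigma\le Cg\varepsilon^2\sqrt{k\nu}\Big(\frac{\sqrt d}{s\gamma}+\frac1{\gamma^2}\Big).$$

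By (9), all three terms are at most $Cg\sqrt\nu\,\varepsilon/\gamma$. The width is a seminorm in $y$. Hence every active comparison satisfies
$$W_\Theta(\rho^*)\le W^*:=Cg\sqrt\nu\,\varepsilon/\gamma.$$

**Step 5 (Two optimistic designs suffice).** Let $(\Lambda_1,\rho^1)$ and $(\Lambda_2,\rho^2)$ be the two choices in step (b), with radii $a_1,b_1$ and $a_2,b_2$. The pair $(\Theta,\rho^*)$ is always available, so both choices have width at most $2W^*$. In particular, $a_1b_1/\sigma\le4W^*$.

The average allocation $\bar\rho$ has radii at most $\sqrt2\min\{a_1,a_2\}$ and $\sqrt2\min\{b_1,b_2\}$. The point $\Lambda_2$ was chosen after $\rho^1$ was queried, so (15) holds for $\Lambda_2$ with radii $a_1,b_1$. Therefore
$$W_\Theta(\bar\rho)\le C\big(\|\beta_{\Lambda_2}\|a_2+\|\alpha_{\Lambda_2}\|b_2+a_1b_1/\sigma\big)\le CW^*.$$
By (14) and (9), the phase succeeds if the constant in $\varepsilon\le c/\sqrt H$ is small enough.

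**Step 6 (Conclusion).** With $K=s^2H_*$, we have $\min\{K,Nd/K\}\le\sqrt{Nd}$. Hence
$$H/H_*\le\min\{k+\sqrt{Md},\ \mu+\sqrt{\mu d}\},$$
and $k\le\sqrt{Md}$. By (4), $\log H=O(\ell)$. Lemma A.1 with $\varepsilon_0=c/\sqrt H$ and $T=O(\ell)$ proves both claims. ∎

**Remark A.3 (Known representation).** If $B$ is known, we may replace each arm $x$ by $B^\top x$. Every perturbation $he_m^\top$ then stays in the model, so (8) holds without its second term. Step (a) alone has price $O(\ell^4)$, which is the first row of the table.

### A.4 Bilinear Bandit Upper Bound: Proof of Theorem 4

Here $\lesssim$ hides a factor $(2k)^C$ that does not depend on $C_0\ge2$. Assume that $\Theta$ stays in $\mathcal C$. After the first query, any two members of $\mathcal C$ differ by at most $\eta$ in every cell.

We use a standard fact about a polynomial $P$ of degree at most three and a symmetric convex set $\mathcal K$. If $|P(w)-P(0)|\le W$ on $\mathcal K$, then
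$$|\nabla^lP(0)[w_1,\dots,w_l]|\le CW\qquad\text{for }1\le l\le3\text{ and }w_1,\dots,w_l\in\mathcal K.\tag{16}$$
Indeed, interpolation along lines through the origin bounds each homogeneous part, and polarization bounds the multilinear forms.

**Step 1 (The coordinates are well behaved).** The quantity $s_i$ is $k$-Lipschitz in $\|\cdot\|_\infty$. So a weak side has $s_i(\Theta)\le2Q\eta$.

On a strong side, maximality of the determinant and Cramer's rule give $U_i(\widehat\Theta)=P\widehat\Gamma_iP'$, where all entries of $P$ and $P'$ lie in $[-1,1]$. Any $k\times k$ submatrix of $P$ or $P'$ has norm at most $k$. Hence
$$\sigma_k(\widehat\Gamma_i)\ge Q\eta/k^2\ge2k\eta.\tag{17}$$
For $\Lambda\in\mathcal C$, the matrix $\Gamma_i(\Lambda)=U_i(\Lambda)_{I_i,J_i}$ is within $k\eta$ of $\widehat\Gamma_i$. It is therefore invertible, and the rows $I_i$ span the rows of $U_i(\Lambda)$. This justifies the factorization in Section 3.3.1. Moreover, for all $a\in\mathbb R^k$ and $x\in\mathcal X_i$,
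$$\|a^\top\widehat\Gamma_i\|\le2\|a^\top\Gamma_i(\Lambda)\|,\quad\|a^\top U_i(\Lambda)_{I_i,\cdot}\|_\infty\le2\sqrt k\|a^\top\widehat\Gamma_i\|,\quad\|x^\top B_i(\Lambda)\|\le3\sqrt k.\tag{18}$$
The first two bounds follow from (17) and the factorization of $U_i(\widehat\Theta)$. For the third, $(x^\top B_i(\Lambda)-P_{x,\cdot})\Gamma_i(\Lambda)$ has norm at most $\sqrt k(k+1)\eta$, while $\sigma_k(\Gamma_i(\Lambda))\ge k\eta$.

Now suppose that $\rho$ has been queried. Let $\Lambda\in\mathcal C$, $Z=\Lambda-\Theta$ and $w=v(\Lambda)-v(\Theta)$. The product design bounds the first sum in $|w|_\rho^2$ by $k^2\varepsilon^2$. On a strong side,
$$x^\top\dot B_i\,\Gamma_i(\Lambda)=U_i(Z)_{x,J_i}-x^\top B_i(\Theta)\,U_i(Z)_{I_i,J_i}.$$
The other two designs and (18) then give $\|V(\rho_i)^{1/2}\dot B_i\widehat\Gamma_i\|_F\le8k^{3/2}\varepsilon$. Therefore
$$|v(\Lambda)-v(\Theta)|_\rho\le\kappa.\tag{19}$$

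**Step 2 (Three optimistic designs suffice).** Suppose that some allocation has width at most $W^*$ at $\Theta$ on all active comparisons. The three choices $(\Lambda_j,\rho^j)$ of the phase then have width at most $2W^*$. Put
$$v=v(\Theta),\qquad v_j=v(\Lambda_j),\qquad\mathcal K_j=\{w:|w|_{\rho^i}\le\kappa\text{ for all }i\le j\}.$$
By (19), $v_2-v\in\mathcal K_1$ and $v_3-v\in\mathcal K_2$. We apply (16) at $v_1$, $v_2$ and $v_3$ in turn.

- The constant form $\nabla^3F$ is at most $CW^*$ on $\mathcal K_1$.
- Hence $\nabla^2F(v)=\nabla^2F(v_2)-\nabla^3F[v_2-v]$ is at most $CW^*$ on $\mathcal K_2$.
- Hence $\nabla F(v)=\nabla F(v_3)-\nabla^2F(v)[v_3-v]-\frac12\nabla^3F[v_3-v,v_3-v]$ is at most $CW^*$ on $\mathcal K_3$.

At the end of the phase, $v(\Lambda)-v\in\mathcal K_3$ for all $\Lambda\in\mathcal C$. By Taylor's formula, every frozen comparison has error at most $CW^*$.

**Step 3 (A good allocation exists).** Let $\rho^*=(p_0,p_1,p_2)$, and let $q'$ be the number of weak sides. For a factor $c_k=(2k)^{-C}$ chosen below, put
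$$\tau=\min\Big\{\frac1{\sqrt d},\frac{c_k\gamma}{Q\eta}\Big\},\qquad\kappa_0=\min\Big\{c_k\gamma\tau^{q'},\frac{Q\eta}{\sqrt d}\Big\}.$$
Let $F$ compare the best arm of task $m$ with an arm of gap at most $g$. We claim that
$$|w|_{\rho^*}\le\kappa_0\quad\Longrightarrow\quad|F(v+w)-F(v)|\le9g.\tag{20}$$
The point with coordinates $v+w$ need not lie in $\mathcal V$. We will imitate it by eight points that do.

*Reduction to rank one.* Put $B_i'=B_i+\dot B_i$ on strong sides and $B_i'=I_d$ on weak sides. Then
$$F(v+w)-F(v)=\big[\langle Y,B_1'S_mB_2'^\top\rangle-F(v)\big]+\langle Y,B_1'\dot S_mB_2'^\top\rangle.\tag{21}$$
The matrix $N_1^{-1}B_1'^\top YB_2'N_2^{-1}$ has rank at most two. Its top singular vectors give $f_1,f_2$ with $\|N_if_i\|=1$ such that
$$|\langle Y,B_1'\dot S_mB_2'^\top\rangle|\le\sqrt2\,\lambda\,|\langle Y,B_1'f_1f_2^\top B_2'^\top\rangle|,\qquad\lambda=\frac{\kappa_0}{\sqrt{p_0(m)}}.\tag{22}$$

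*A factorization of $\Theta$.* On a strong side, let $\bar A_i=A_i$ and $\bar B_i=B_i(\Theta)$. On a weak side, take a submatrix of $U_i(\Theta)$ whose order equals the rank and whose absolute determinant is largest. Define $\bar A_i$ and $\bar B_i$ from it as in Section 3.3.1, and pad them with zeros to order $k$. With $\bar S_{m'}=\bar A_1\Theta_{m'}\bar A_2^\top$, every task $m'$ has
$$\Theta_{m'}=\bar B_1\bar S_{m'}\bar B_2^\top,\qquad\|x^\top\bar B_i\|\lesssim1.$$

Each entry of $a^\top\bar S_{m'}$ is zero or is an entry of the corresponding combination of anchor rows of $U_1(\Theta)$. This has two consequences, with symmetric versions for side 2.

- If side 1 is strong, (18) gives $\|a^\top\bar S_{m'}\|\lesssim\|a^\top\widehat\Gamma_1\|$ for all $a$ and $m'$.
- If side 1 is weak, there is a unit vector $a_1$ with $\|a_1^\top\bar S_{m'}\|\lesssim Q\eta$ for all $m'$. If the rank is below $k$, take a padded coordinate. Otherwise take the last left singular vector of the chosen submatrix. By Cramer's rule, the entries are then at most $\sqrt k\,s_1(\Theta)$.

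*Eight points of $\mathcal V$.* On a strong side, put $\Xi_i=\dot B_i$ and $a_i=f_i$. On a weak side, put $\Xi_i=\tau f_ia_i^\top$. For $t\in\{\pm1\}^3$, define $\Lambda(t)\in\mathcal V$ by
$$\Lambda_{m'}(t)=(\bar B_1+t_1\Xi_1)\big(\bar S_{m'}+t_0\mathbf 1\{m'=m\}\lambda\tau^{-q'}a_1a_2^\top\big)(\bar B_2+t_2\Xi_2)^\top.$$

Since $V(p_i)\succeq I/(2d)$, a weak side has $\|x^\top\Xi_i\|\le\tau\sqrt{2d}\lesssim1$. By (17), a strong side has $\|x^\top\Xi_i\|\le k^2\sqrt{2d}\,\kappa_0/(Q\eta)\lesssim1$. So in the cell $(m',x,z)$,
$$|\Lambda(t)-\Theta|\lesssim\|x^\top\Xi_1\bar S_{m'}\|+\|\bar S_{m'}\Xi_2^\top z\|+\mathbf 1\{m'=m\}\lambda\tau^{-q'}.$$
In the norm $\|\cdot\|_{\bar p}$, a strong side contributes $\lesssim\kappa_0$ and a weak side contributes $\lesssim\tau Q\eta$. The last term contributes $\kappa_0\tau^{-q'}$. Each of these is $\lesssim c_k\gamma$, and we choose $c_k$ so that the total is at most $\gamma/2$.

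By (3), the multi-affine polynomial $G(t)=\langle Y,\Lambda_m(t)\rangle$ is nonnegative on $\{\pm1\}^3$. Its mean is $F(v)\le g$. Each of its eight coefficients is a signed average of its values, so each has absolute value at most $g$.

Now set $t_i=1$ on the strong sides. The bracket in (21) is then the constant coefficient minus $F(v)$, so it is at most $3g$ in absolute value. The quantity $\lambda\langle Y,B_1'f_1f_2^\top B_2'^\top\rangle$ is the coefficient of $t_0\prod_{i\text{ weak}}t_i$, so it is at most $4g$ in absolute value. With (22), this proves (20).

If $\kappa\le\kappa_0$, then (16), (20) and the triangle inequality give, on all active comparisons,
$$W_\Theta(\rho^*)\le Cg\kappa/\kappa_0.$$

**Step 4 (Conclusion).** By Steps 2 and 3, every phase succeeds once $\kappa/\kappa_0$ is below a universal constant. We have $\kappa\sqrt d/(Q\eta)\le12/C_0$, which is small for large $C_0$. It therefore suffices that
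$$\varepsilon\le(2k)^{-C}\gamma\tau^{q'}.\tag{23}$$
For a sufficiently large constant $C'$, this holds in either of two cases.

- If $\varepsilon\le(2k)^{-C'}\min\{\gamma,s/\sqrt D\}$, then $s>2Q\eta$. No side is weak, so $q'=0$.
- If $\varepsilon\le(2k)^{-C'}\gamma D^{-1/3}$, then $c_k\gamma/(Q\eta)\ge D^{-1/6}$. Since $M\ge d$, also $d^{-1/2}\ge D^{-1/6}$. Hence $\tau^{q'}\ge\tau^2\ge D^{-1/3}$.

Apply Lemma A.1 with $\varepsilon_0$ equal to the larger of the two thresholds and with $T=O(\ell)$. By (4), $\log(2/\varepsilon_0)=O(\ell)$. This proves Theorem 4. ∎
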